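# Counts or Fractions? A Cube-Root Law for Rank Aggregation from Unevenly Sampled Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for rank aggregation from pairwise data can treat all pairs equally, using only the fraction of wins within each pair, or can weight each pair by the number of times it was compared. Under a Bradley-Terry-Luce (BTL) model the two choices have the same limit. We ask how much power the second choice gives to the distribution that samples the pairs when the model is inexact. We first show that count-based rank centrality, least squares and maximum likelihood can be steered to exactly the same set of score vectors. Each recovers all pairwise preferences under every sampling distribution if and only if a 'path condition' holds, and this condition is coNP-complete to check. We then determine how much uneven sampling amplifies a departure from BTL. If the sampling probabilities differ by a factor of at most $\kappa$, we find the worst-case amplification for least squares exactly, for every number of items $n$. Its supremum over $n$ is within $2$ of $(4\kappa)^{1/3}$. If instead a fraction $\zeta\le\frac12$ of the pairs is drawn from an arbitrary distribution and the rest uniformly, the amplification grows as $(\zeta n)^{1/3}$. Both laws extend to the other two algorithms, with constants depending on the range of the scores.

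## 1. Introduction

Rank centrality (Negahban et al., 2012), least squares (Jiang et al., 2011) and maximum likelihood under a BTL model (BTL-ML) are standard ways of turning pairwise comparisons into a ranking. Rajkumar & Agarwal (2014) studied their convergence when pairs are drawn from a distribution $\mu$ and outcomes from a preference matrix $\mathbf P$. They organized the results by three nested conditions: BTL, low-noise (LN) and generalized low-noise (GLN).

None of these conditions involves $\mu$, because their algorithms see only the fraction of wins within each pair. A footnote in that paper presents this as a simplification, noting that the usual Borda count would need a condition on both $\mu$ and $\mathbf P$. The likelihood of the data, however, uses the counts, and so do most rating systems.

In this paper we ask what becomes of these convergence results when the counts are kept. In particular, *how uneven must $\mu$ be before a small departure from BTL reverses two well-separated items?* Suppose every log-odds is within $\epsilon$ of a BTL model. Fraction-based least squares orders two items correctly whenever their scores differ by more than $2\epsilon$. We find the factor that replaces $2$ for the count-based algorithms, and call it the *amplification*.

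| Sampling distributions | Least squares | BTL-ML and rank centrality |
|---|---|---|
| $\mu_{\max}/\mu_{\min}\le\kappa$ | exact for each $n$; limit $(4\kappa)^{1/3}\pm2$ | $\Theta(\kappa^{1/3})$ |
| Uniform except for a fraction $\zeta\le\frac12$ | $\Theta((\zeta n)^{1/3})$ | $\Theta((\zeta n)^{1/3})$ |
| Unrestricted | $n-1$ | $n-1$ |

*Figure 1.* Worst-case amplification. The $\Theta$ entries are for large $\kappa$ with $n\to\infty$, and for large $\zeta n$, respectively. In the last column their constants depend on the range of the BTL scores.

**Related Work.** That $\mu$ can matter is known. The closest work is by Hamilton et al. (2024), who show that the maximum likelihood limit depends on $\mu$ unless $\mathbf P$ is BTL. They compute this limit when $\mu$ is supported on a tree, and report a polynomial-time membership test for the set of limits. Our use of trees follows theirs. Tang et al. (2025) show that Elo ratings agree with win rates under product sampling, but can misorder transitive data under other sampling schemes. Noothigattu et al. (2020) show that maximum likelihood can contradict an acyclic majority relation. To our knowledge, neither an exact condition for correct ranking under all $\mu$ nor the size of the effect has been determined. When the BTL model is exact, Yang & Ma (2026) give error bounds that can only improve as comparisons are added. Section 6 shows that the bias from an inexact model behaves very differently.

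For least squares, the amplification is the largest $\ell_1$ norm of a unit electrical current. This norm has been studied in oblivious routing (Kelner & Maymounkov, 2009; Florescu et al., 2024). The conductance bound of Florescu et al. gives $O(\kappa\log(n\kappa))$ in our setting, which Theorem 10 replaces by the exact value. We borrow from this literature the idea of sorting vertices by potential. Level-set arguments like that of Section 6 appear there and in (Yang & Ma, 2026).

**Summary and Organization.** Figure 1 lists our quantitative results. Section 2 sets up the problem, and Section 3 relates the three algorithms. Sections 4–6 treat three classes of sampling distributions, with the main result in Section 5. The supplementary material contains the proofs.

## 2. Preliminaries, Notation, and Background

**Setup.** We use the model of Rajkumar & Agarwal (2014). Each of $m$ independent comparisons selects a pair $\{i,j\}\subseteq[n]$ with probability $\mu_{ij}>0$, and item $j$ wins with probability $P_{ij}=1-P_{ji}$. We assume $P_{ij}\in(0,1)$ for $i\ne j$, and set $P_{ii}=0$. Let $Y_{ij}=\ln(P_{ij}/P_{ji})$, and write $j\succ i$ if $Y_{ij}>0$. The three conditions on $\mathbf P$ are:

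- **BTL:** $Y_{ij}=\theta^*_j-\theta^*_i$ for some $\boldsymbol\theta^*\in\mathbb R^n$.
- **LN:** $j\succ i$ implies $\sum_kP_{kj}>\sum_kP_{ki}$.
- **GLN:** for some $\boldsymbol\alpha\in\mathbb R^n$, $j\succ i$ implies $\sum_k\alpha_kP_{kj}>\sum_k\alpha_kP_{ki}$.

A ranking is *optimal* if it minimizes the probability of disagreeing with a random comparison. If $\succ$ is acyclic, the optimal rankings are those that place $j$ above $i$ whenever $j\succ i$.

Given positive symmetric weights $\mathbf w$, each algorithm $A$ produces scores $\boldsymbol\theta^A(\mathbf w,\mathbf P)$, defined up to an additive constant:

- **Least squares (LS)** minimizes $\sum_{i<j}w_{ij}(\theta_j-\theta_i-Y_{ij})^2$.
- **BTL-ML (ML)** minimizes $\sum_{i<j}w_{ij}\big(\ln(1+e^{\theta_j-\theta_i})-P_{ij}(\theta_j-\theta_i)\big)$.
- **Rank centrality (RC)** sets $\theta_i=\ln\pi_i$, where $\boldsymbol\pi$ is stationary for the Markov chain with off-diagonal transition probabilities $w_{ij}P_{ij}/\sum_{k<l}w_{kl}$.

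Rescaling $\mathbf w$ changes nothing. The scores are continuous in $(\mathbf w,\mathbf P)$: LS and RC solve nonsingular linear systems, and the ML objective is coercive with positive definite Hessian modulo constants.

Let $\widehat{\mathbf P}$ be the matrix of empirical win fractions. The *fraction-based* algorithms take $w_{ij}=1$ and input $\widehat{\mathbf P}$. The *count-based* algorithms instead take $w_{ij}$ to be the number of comparisons of $\{i,j\}$. By the strong law of large numbers, the count-based scores converge almost surely to $\boldsymbol\theta^A(\mu,\mathbf P)$.

**Definition 1 (Success and failure).** *Let $\boldsymbol\theta=\boldsymbol\theta^A(\mu,\mathbf P)$. Algorithm $A$* succeeds *on $(\mu,\mathbf P)$ if $\theta_j>\theta_i$ whenever $j\succ i$. It* fails *if $\theta_j<\theta_i$ for some $j\succ i$.*

For acyclic $\succ$, success means that almost surely the output is optimal for all large $m$. Failure means that almost surely it is suboptimal for all large $m$.

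**Notation.** Let $\operatorname{osc}(\mathbf v)=\max_iv_i-\min_iv_i$, $x_+=\max(x,0)$ and $s(x)=1/(1+e^{-x})$. For skew-symmetric $\mathbf Z$, let $\|\mathbf Z\|=\max_{i,j}|Z_{ij}|$. For a path $p=(i_0,\dots,i_k)$, let $Z(p)=\sum_lZ_{i_{l-1}i_l}$. We write $\mathrm{LS}(\mathbf w,\mathbf Z)$ for the least squares scores with $\mathbf Z$ in place of $\mathbf Y$. This is the solution $\mathbf v$ of
$$\sum_{j\ne i}w_{ij}(Z_{ij}-v_j+v_i)=0\qquad\forall i.\tag{1}$$

**Background Results.** We use one classical formula.

**Theorem 2 (Kirchhoff, 1847; see also Ben-Tal & Teboulle, 1990).** *Let $\mathbf v=\mathrm{LS}(\mathbf w,\mathbf Z)$. Draw a spanning tree $T$ of $[n]$ with probability proportional to $\prod_{e\in T}w_e$, and let $T_{ij}$ be its path from $i$ to $j$. Then $v_j-v_i=\mathbf E[Z(T_{ij})]$.*

## 3. Properties of the Limiting Scores

The three algorithms solve the same equation with different weights. Maystre & Grossglauser (2015) used a reweighting of this kind to relate ML and RC.

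**Lemma 3.** *Given $\boldsymbol\theta$ and $\mathbf P$, let $R_{ij}=Y_{ij}-\theta_j+\theta_i$, and define the positive symmetric factors*
$$c^{\rm LS}_{ij}=1,\qquad c^{\rm ML}_{ij}=\int_0^1s'(\theta_j-\theta_i+tR_{ij})\,dt,\qquad c^{\rm RC}_{ij}=(e^{\theta_i}+e^{\theta_j})\,c^{\rm ML}_{ij}.$$

1. *$\boldsymbol\theta=\boldsymbol\theta^A(\mathbf w,\mathbf P)$ if and only if $\sum_{j\ne i}w_{ij}c^A_{ij}R_{ij}=0$ for all $i$.*
2. *If $\|\mathbf Y\|\le\beta$ and $\operatorname{osc}(\boldsymbol\theta)\le\beta$, then $\max c^A_{ij}/\min c^A_{ij}\le e^\beta\cosh^2(\beta/2)$.*

Let $D(\boldsymbol\theta)$ be the directed graph with an arc $i\to j$ whenever $R_{ij}>0$.

**Theorem 4.** *For each $A\in\{\rm LS,ML,RC\}$, a vector $\boldsymbol\theta$ equals $\boldsymbol\theta^A(\mu,\mathbf P)$ for some $\mu$ if and only if every arc of $D(\boldsymbol\theta)$ lies on a directed cycle. In particular, the three algorithms have the same set of possible limits.*

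With fractions, ML converges to an optimal ranking under LN, while LS and RC need not (Rajkumar & Agarwal, 2014). This distinction disappears once $\mu$ is allowed to vary.

## 4. Unrestricted Sampling: The Path Condition

**Definition 5 (Path condition).** *$\mathbf P$ satisfies the* path condition (PC) *if, whenever $j\succ i$, every simple path $p$ from $i$ to $j$ has $Y(p)\ge0$.*

**Theorem 6.** *Let $A\in\{\rm LS,ML,RC\}$.*

1. *$A$ succeeds on $(\mu,\mathbf P)$ for every $\mu$ if and only if $\mathbf P$ satisfies PC. Otherwise it fails for some $\mu$.*
2. *$A$ succeeds on $(\mu,\mathbf P)$ for some $\mu$ if and only if $\mathbf P$ satisfies GLN. Moreover, GLN is equivalent to acyclicity of $\succ$.*

The path condition adds a new level to the hierarchy. Unlike the other levels, it is hard to recognize.

**Proposition 7.** *For $n\ge4$, $\mathrm{BTL}\subsetneq\mathrm{PC}\subsetneq\mathrm{LN}$. Deciding whether a rational matrix $\mathbf P$ satisfies PC is coNP-complete.*

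Outside PC, the failure can be nearly total, even in a parametric model that satisfies LN.

**Proposition 8.** *Let $F:[-1,1]\to(0,1)$ be continuous and strictly increasing, with $F(-x)=1-F(x)$, and not of the form $s(\lambda x)$. Let $P_{ij}=F((j-i)/n)$. There is a constant $K=K(F)$ such that, for all large $n$, one can set aside $K$ items with the following property. For each $A$, every ordering of the other $n-K$ items is induced by $\boldsymbol\theta^A(\mu,\mathbf P)$ for some $\mu$.*

## 5. Bounded-Ratio Condition

The distributions used in Section 4 may be extremely uneven. We now restrict $\mu$ to
$$\mathcal M_\kappa=\{\mu:\mu_{\max}\le\kappa\,\mu_{\min}\},\qquad\kappa\ge1.$$
Fix BTL scores $\boldsymbol\theta^*$ with range $B=\operatorname{osc}(\boldsymbol\theta^*)$, and items $a,b$ with $\Delta=\theta^*_b-\theta^*_a>0$. Call $\mathbf P$ *$\epsilon$-close* if $Y_{ij}=\theta_j^*-\theta_i^*+Z_{ij}$ with $\|\mathbf Z\|\le\epsilon$.

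**Definition 9 (Amplification).** *For a class $\mathcal M$ of sampling distributions, let $\epsilon^*$ be the supremum of those $\epsilon$ for which $\theta^A_b(\mu,\mathbf P)>\theta^A_a(\mu,\mathbf P)$ for all $\mu\in\mathcal M$ and all $\epsilon$-close $\mathbf P$. The* amplification *is $\operatorname{amp}^A(\mathcal M)=\Delta/\epsilon^*$.*

For unrestricted $\mu$, Theorems 2 and 4 give amplification exactly $n-1$ for all three algorithms. Indeed, a simple path has at most $n-1$ edges, and the weights can concentrate on a Hamiltonian path.

### 5.1. The Cube-Root Law

Define
$$\Lambda_n(\kappa)=\max\big\{\operatorname{osc}(\mathrm{LS}(\mathbf w,\mathbf Z)):\ 1\le w_{ij}\le\kappa,\ \|\mathbf Z\|\le1\big\}.$$
This maximization is not convex, but it can be solved exactly.

**Theorem 10.** *Let $n\ge2$ and $\kappa\ge1$.*

1. *$\Lambda_n(\kappa)=u_n-u_1$, where $\mathbf u$ minimizes the convex function*
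$$\sum_{i<j}\Big(\kappa\,(1-u_j+u_i)_+^2+(u_j-u_i-1)_+^2\Big).\tag{2}$$
2. *$\sup_n\Lambda_n(\kappa)=\lim_n\Lambda_n(\kappa)=\Lambda(\kappa)$, the unique $\Lambda>0$ satisfying*
$$\int_0^\Lambda\Big(1-\mathbf E\big[(1-1/\kappa)^{\tau_x}\big]\Big)dx=2.\tag{3}$$
*Here $\tau_x$ is the time at which a random walk from $x$, with independent steps uniform on $[-1,1]$, first leaves $[0,\Lambda]$.*
3. *$\big|\Lambda(\kappa)-(4\kappa)^{1/3}\big|\le2$.*
4. *The bound $\operatorname{osc}(\mathrm{LS}(\mathbf w,\mathbf Z))\le\Lambda(\kappa)\|\mathbf Z\|$ holds more generally whenever $\alpha_i\alpha_j\le w_{ij}\le\kappa\,\alpha_i\alpha_j$ for some positive vector $\boldsymbol\alpha$.*

The extremal instance has a simple form. The items are arranged on a line, every log-odds is tilted in the same direction along the line, and nearby pairs are sampled $\kappa$ times as often as distant ones. The proof uses the scores of this one instance as a certificate against all other instances.

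Part 4 shows that unequal popularity of individual items is harmless, however extreme. Only the departure of the weights from product form matters.

### 5.2. Convergence of the Count-Based Algorithms

Let $C_{\rm LS}=1$ and $C_{\rm ML}=C_{\rm RC}=e^{4B}$.

**Theorem 11.** *For every $\boldsymbol\theta^*,a,b$ as above,*
$$\Lambda_n(\kappa/C_A)\ \le\ \operatorname{amp}^A(\mathcal M_\kappa)\ \le\ \Lambda_n(C_A\kappa),$$
*where the lower bound requires $\kappa\ge C_A$. In particular, $\operatorname{amp}^{\rm LS}(\mathcal M_\kappa)=\Lambda_n(\kappa)$.*

For ML and RC, the leading term $(4\kappa)^{1/3}$ is thus correct up to a factor $e^{\pm4B/3}$. For LS we obtain the exact radius of convergence around every BTL model with distinct scores.

**Corollary 12.** *Let $r=\min_{i\ne j}|\theta_i^*-\theta_j^*|>0$.*

1. *If $\epsilon<r/\Lambda_n(\kappa)$, then LS succeeds for every $\epsilon$-close $\mathbf P$ and every $\mu\in\mathcal M_\kappa$.*
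2. *If $r/\Lambda_n(\kappa)<\epsilon<r$, then LS fails for some such $\mathbf P$ and $\mu$. If also $\epsilon<r/2$, this $\mathbf P$ satisfies LN, and fraction-based LS converges to an optimal ranking on it.*

For example, solving (2) gives $\Lambda_4(\kappa)=3-\frac{10\kappa+2}{\kappa^2+6\kappa+1}$. Hence $\Lambda_4(5)=\frac{29}{14}>2$, and the last case already occurs with four items and $\kappa=5$.

## 6. Minimum-Probability Condition

The bounds of Rajkumar & Agarwal (2014) depend on $\mu$ only through $\mu_{\min}$. We now show that a lower bound on $\mu_{\min}$ alone leads to a second cube-root law, which grows with $n$. For $\zeta\in[0,1)$, let
$$\mu_0=\frac{1-\zeta}{\binom n2},\qquad\mathcal N_\zeta=\{\mu:\mu_{\min}\ge\mu_0\},\qquad M=\Big(\frac{\zeta}{n\mu_0}\Big)^{1/3}=\Big(\frac{\zeta(n-1)}{2(1-\zeta)}\Big)^{1/3}.$$
A distribution in $\mathcal N_\zeta$ samples uniformly with probability $1-\zeta$, and from an arbitrary distribution otherwise.

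**Theorem 13.** *Let $H=\min\big(n-2,\lfloor M/C_A^{1/3}\rfloor\big)$. Then*
$$H/2\ \le\ \operatorname{amp}^A(\mathcal N_\zeta)\ \le\ 8C_A(1+M),$$
*where the lower bound requires $H\ge2C_A$.*

Thus someone who chooses one percent of the pairs, and has no influence on the outcomes, can amplify a model error by a factor of order $n^{1/3}$. For bounded $B$, large $n$ and $\mu_0\le n^{-2}$, the amplification has order $\min\big(n,(n\mu_0)^{-1/3}\big)$.

## 7. Conclusion

Using fractions in place of counts changes the conditions under which rank aggregation converges. With counts, the three algorithms share one exact condition for success under all sampling distributions. Their sensitivity to model error grows as the cube root of the sampling imbalance. Our results concern limits as $m\to\infty$, and give no sample complexity bounds. For ML and RC, the exact dependence on the score range $B$ remains open.

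---

# Supplementary Material

## Proof of Lemma 3

**Part 1.** The factors are symmetric because $s'$ is even. For LS the claim is Eq. (1). Since $P_{ij}=s(Y_{ij})$, we have
$$P_{ij}-s(\theta_j-\theta_i)=c^{\rm ML}_{ij}R_{ij},\qquad e^{\theta_i}P_{ij}-e^{\theta_j}P_{ji}=c^{\rm RC}_{ij}R_{ij}.$$
Multiplying by $w_{ij}$ and summing over $j$ gives the first-order conditions for ML and the stationarity equations for RC.

**Part 2.** The argument of $s'$ lies between $\theta_j-\theta_i$ and $Y_{ij}$, hence in $[-\beta,\beta]$. Since $s'(x)=1/(4\cosh^2(x/2))$, the factors $c^{\rm ML}_{ij}$ have ratio at most $\cosh^2(\beta/2)$. The numbers $e^{\theta_i}+e^{\theta_j}$ have ratio at most $e^\beta$. □

## Proof of Theorem 4

If $\boldsymbol\theta=\boldsymbol\theta^A(\mu,\mathbf P)$, then by Lemma 3 the numbers $\mu_{ij}c^A_{ij}R_{ij}$ form a circulation that is positive on every arc of $D(\boldsymbol\theta)$. Decomposing it into directed cycles shows that every arc lies on one.

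Conversely, choose a directed cycle through each arc and add the unit flows around these cycles. This gives a circulation $\mathbf f$ that is positive on every arc. Set $w_{ij}=w_{ji}=f_{ij}/(c^A_{ij}R_{ij})$ on arcs, and $w_{ij}=1$ where $R_{ij}=0$. By Lemma 3, $\mu\propto\mathbf w$ has the limit $\boldsymbol\theta$. □

## Proof of Theorem 6

By Theorem 4 it suffices to treat LS. If the weights are $1$ on a spanning tree $T$ and $\delta$ elsewhere, then Theorem 2 gives
$$\theta_j-\theta_i\to Y(T_{ij})\quad\text{as }\delta\to0.\tag{4}$$

**Part 1.** Assume PC and let $j\succ i$. Every tree has $Y(T_{ij})\ge0$, with strict inequality if it contains $\{i,j\}$. So $\theta_j>\theta_i$ by Theorem 2. If PC is violated by a path, extend that path to a spanning tree and apply (4) to obtain a failure.

**Part 2.** Success and GLN each provide scores that increase strictly along $\succ$, so each implies acyclicity.

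Now assume $\succ$ is acyclic. Let $f_j$ be the maximum of $Y(p)$ over chains $p=(i_0\prec\dots\prec i_k=j)$ with $k\ge0$. Then $j\succ i$ implies $f_j\ge f_i+Y_{ij}>f_i$.

Every non-minimal item $j$ has a parent $i\prec j$ with $f_j-f_i=Y_{ij}$. The minimal items have $f_j=0$, and $Y_{ij}=0$ between any two of them. The parent edges, together with a path through the minimal items, therefore form a spanning tree $T$ with $Y(T_{ij})=f_j-f_i$ for all $i,j$. By (4), LS succeeds for small $\delta$.

It remains to deduce GLN. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Since $\mathbf P+\mathbf P^\top=\mathbf 1\mathbf 1^\top-\mathbf I$, we have $\mathbf x^\top\mathbf P^\top\mathbf x=-\frac12\|\mathbf x\|_2^2$ on $\mathbf 1^\perp$. So $\Pi\mathbf P^\top$ is injective on $\mathbf 1^\perp$, and maps it onto itself. Choose $\boldsymbol\alpha$ with $\Pi\mathbf P^\top\boldsymbol\alpha=\Pi\mathbf f$. Then $\sum_k\alpha_kP_{kj}$ equals $f_j$ plus a constant, which proves GLN. □

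## Proof of Proposition 7

**Inclusions.** Under BTL, every path from $i$ to $j$ has sum $Y_{ij}$, so PC holds. Next let $j\succ i$. Nonnegativity on the path $(i,k,j)$ says that $P_{kj}\ge P_{ki}$. Summing over $k\notin\{i,j\}$ and adding $P_{ij}>P_{ji}$ gives LN. This argument uses only paths with at most two edges.

For strictness, let $Y_{ij}=j-i+Z_{ij}$. If $\|\mathbf Z\|\le1/n$ then PC holds, and a $\mathbf Z$ supported on a single pair violates BTL. Now instead take $Z=-0.4$ along a Hamiltonian path from $1$ to $2$, and $Z=0$ on all other pairs. This path has sum $1-0.4(n-1)<0$, so PC is violated. Paths from $i$ to $j>i$ with at most two edges have positive sum, so LN holds.

**Complexity.** A violating path can be checked by comparing two products of entries of $\mathbf P$, so the problem is in coNP.

Deciding whether a digraph has a Hamiltonian path from $a$ to $b$ is NP-complete (Garey & Johnson, 1979). By splitting each vertex into an entry and an exit joined by an arc, we may assume that there are no two-cycles and that $n\ge4$. Set $Z_{ij}=-1=-Z_{ji}$ on arcs $(i,j)$, and $Z_{ij}=0$ elsewhere. Choose integers $h_i=O(n^2)$ with $h_b-h_a=n-2$ and all other differences at least $n-1$ in absolute value. Let
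$$Y_{ij}=(h_j-h_i+Z_{ij})\ln2.$$
Then $\mathbf P$ is rational of polynomial size, and $j\succ i$ exactly when $h_j>h_i$. A simple path has $Z(p)\ge-(n-1)$, with equality exactly when it is a directed Hamiltonian path. So PC is violated if and only if there is such a path from $a$ to $b$. □

## Proof of Proposition 8

The function $\ell=\ln(F/(1-F))$ is continuous, odd and not linear. Hence there are $x,y>0$ with $x+y\le1$ and $\ell(x)+\ell(y)\ne\ell(x+y)$. In one of its two directions, the closed walk $0,x,x+y,0$ has a positive sum of $\ell$ over its increments. Repeat it until this sum exceeds $2\ell(1)$, and let $K$ be the number of points visited, with multiplicity.

For large $n$, replace these points by distinct items $i$ with $i/n$ within $O(K/n)$ of them. By continuity, we obtain a simple path $p$ from some $a$ to some $b$ with $Y(p)>2\ell(1)$. Note that $\|\mathbf Y\|\le\ell(1)$.

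Define $\boldsymbol\theta$ along $p$ so that each step has the same small positive residual and $\theta_b-\theta_a>2\ell(1)$. Give the other items distinct scores in $(\theta_a+\ell(1),\,\theta_b-\ell(1))$, in the desired order. Then $D(\boldsymbol\theta)$ contains $p$, and contains arcs $b\to i\to a$ for every item $i$ off $p$. It is therefore strongly connected, and Theorem 4 applies. □

## Proof of Theorem 10

Let $\chi(t)=\kappa t$ for $t\ge0$, and $\chi(t)=t$ for $t<0$. Then
$$\omega t\le\chi(t)\qquad\forall\,\omega\in[1,\kappa],\ t\in\mathbb R.\tag{5}$$

**Step 1: A bound from electrical currents.** Let $\mathbf w$ be any positive weights, let $\|\mathbf Z\|\le1$, and let $\mathbf v=\mathrm{LS}(\mathbf w,\mathbf Z)$. Choose distinct items $a,b$ with $v_b-v_a=\operatorname{osc}(\mathbf v)$. Let $\boldsymbol\phi$ solve
$$\sum_jw_{ij}(\phi_i-\phi_j)=\mathbf 1(i=b)-\mathbf 1(i=a)\qquad\forall i.$$
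The left side is positive at a maximizer of $\boldsymbol\phi$ and negative at a minimizer. We may therefore relabel the items so that $\phi_1\le\dots\le\phi_n$, with $a=1$ and $b=n$.

Put $f_{ij}=w_{ij}(\phi_j-\phi_i)\ge0$ for $i<j$. The equation for $\boldsymbol\phi$ gives $\sum_{i<j}f_{ij}(x_j-x_i)=x_n-x_1$ for every $\mathbf x$. Multiplying Eq. (1) by $\phi_i$ and summing gives $\sum_{i<j}f_{ij}(Z_{ij}-v_j+v_i)=0$. Hence, for every $\mathbf x\in\mathbb R^n$,
$$\operatorname{osc}(\mathbf v)=\sum_{i<j}f_{ij}Z_{ij}\ \le\ \sum_{i<j}f_{ij}\ =\ x_n-x_1+\sum_{i<j}f_{ij}(1-x_j+x_i).\tag{6}$$

**Step 2: Part 1.** The function (2) is differentiable, and is coercive and strictly convex modulo constants. At its minimizer all directional derivatives vanish:
$$\sum_{i<j}(y_j-y_i)\,\chi(1-u_j+u_i)=0\qquad\forall\,\mathbf y\in\mathbb R^n.\tag{7}$$
Let $1\le w_{ij}\le\kappa$, and take $\mathbf x=\mathbf u$ in (6). By (5), the last sum in (6) is at most the left side of (7) with $\mathbf y=\boldsymbol\phi$. Thus $\Lambda_n(\kappa)\le u_n-u_1$.

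Conversely, for $i<j$ set $Z_{ij}=1$, and set $w_{ij}=\kappa$ if $u_j-u_i<1$ and $w_{ij}=1$ otherwise. Then (7) says that $\mathbf u=\mathrm{LS}(\mathbf w,\mathbf Z)$, so equality holds.

**Step 3: A continuous certificate.** For $L>0$, consider bounded measurable functions $q$ on $[-L,L]$, extended by zero. For $x\in[-L,L]$ define
$$(\mathcal Aq)(x)=\tfrac12\int_{x-1}^{x+1}q,\qquad\mathcal Tq=\kappa q-(\kappa-1)\mathcal Aq.$$
With $z=1-1/\kappa$, the operator $\mathcal T$ has the order-preserving inverse $\kappa^{-1}\sum_{t\ge0}z^t\mathcal A^t$. Let $\rho$ solve $\mathcal T\rho=\frac12$. Writing $\tau_x$ for the exit time from $[-L,L]$, we have
$$\rho(x)=\frac1{2\kappa}\sum_{t\ge0}z^t\Pr(\tau_x>t)=\tfrac12\big(1-\mathbf E[z^{\tau_x}]\big).$$
In particular, $\rho$ is even and $\rho\ge1/(2\kappa)$ on $[-L,L]$.

The integral of each term of this series is continuous and nondecreasing in $L$, and the term $t=0$ contributes $L/\kappa$. The series of integrals converges locally uniformly in $L$. So $\int\rho$ increases continuously and strictly from $0$ to $\infty$. Fix the unique $L$ with $\int\rho=1$. After a translation this is Eq. (3), with $\Lambda(\kappa)=2L$.

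Let $g(t)=\operatorname{sign}(t)\,\chi(1-|t|)$. This odd function jumps by $2\kappa$ at $0$ and is continuous elsewhere. It has slope $-\kappa$ for $0<|t|<1$ and slope $-1$ for $|t|>1$. Therefore $g*\rho$ is absolutely continuous, and almost everywhere on $[-L,L]$,
$$(g*\rho)'(x)=2\kappa\rho(x)-(\kappa-1)\int_{x-1}^{x+1}\rho-\int\rho=2(\mathcal T\rho)(x)-1=0.$$
Since $g*\rho$ is odd, it vanishes on $[-L,L]$.

**Step 4: Part 4.** Rescale $\boldsymbol\alpha$ and $\mathbf w$ so that $\sum_i\alpha_i=1$, and use the labeling of Step 1. Split $[-L,L]$ into consecutive intervals $I_1,\dots,I_n$ with $\int_{I_i}\rho=\alpha_i$. Let $X_1,\dots,X_n$ be independent, with $X_i$ having density $\rho/\alpha_i$ on $I_i$. Put
$$x_i=\mathbf E[X_i],\qquad G_{ij}=\mathbf E[g(X_j-X_i)]=-G_{ji}.$$
Since $g$ is odd, the interval $I_j$ contributes nothing to $\mathbf E[(g*\rho)(X_j)]$. Hence
$$\sum_{i\ne j}\alpha_iG_{ij}=\mathbf E[(g*\rho)(X_j)]=0\qquad\forall j.\tag{8}$$
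For $i<j$ we have $X_j>X_i$ almost surely, so (5) gives $w_{ij}(1-x_j+x_i)\le\alpha_i\alpha_jG_{ij}$. The last sum in (6) is therefore at most
$$\sum_{i<j}\alpha_i\alpha_j(\phi_j-\phi_i)G_{ij}=\sum_j\alpha_j\phi_j\sum_{i\ne j}\alpha_iG_{ij}=0.$$
Thus $\operatorname{osc}(\mathbf v)\le x_n-x_1\le2L$. By linearity in $\mathbf Z$ this proves Part 4. In particular, $\Lambda_n(\kappa)\le\Lambda(\kappa)$ for every $n$.

**Step 5: Part 2.** Use the construction of Step 4 with $\alpha_i=1/n$. Each interval has length at most $2\kappa/n$. For $i<j$, let $\omega_{ij}=\kappa$ if $X_j-X_i<1$, and $\omega_{ij}=1$ otherwise. Set
$$w_{ij}=\mathbf E[\omega_{ij}]\in[1,\kappa],\qquad Z_{ij}=x_j-x_i+G_{ij}/w_{ij}.$$
By (8), $\mathbf x=\mathrm{LS}(\mathbf w,\mathbf Z)$. Since $G_{ij}=\mathbf E[\omega_{ij}(1-X_j+X_i)]$,
$$|Z_{ij}-1|=\frac{\big|\mathbf E\big[\omega_{ij}\big((x_j-X_j)-(x_i-X_i)\big)\big]\big|}{w_{ij}}\le\frac{4\kappa}n.$$
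Also $x_n-x_1\ge2L-4\kappa/n$. Therefore
$$\Lambda_n(\kappa)\ge\frac{\Lambda(\kappa)-4\kappa/n}{1+4\kappa/n}.$$
Together with Step 4, this proves Part 2.

**Step 6: Part 3.** The average of $c-y^2$ over $y\in[x-1,x+1]$ is $c-x^2-\frac13$.

First take $q(x)=(L+1)^2-x^2$ on $[-L,L]$. The polynomial is nonnegative on $[-L-1,L+1]$, so extension by zero gives $\mathcal Aq\le q-\frac13$. As $q\ge1$, we get $\mathcal Tq\ge q+\frac{\kappa-1}3\ge\frac\kappa3$. Hence $\rho\le3q/(2\kappa)$. Integrating gives $1\le2(L+1)^3/\kappa$, that is, $2L\ge(4\kappa)^{1/3}-2$.

Next take $q(x)=L^2-x^2$. This polynomial is negative outside $[-L,L]$, so $\mathcal Aq\ge q-\frac13$ and $\mathcal Tq\le L^2+\frac{\kappa-1}3$. Hence $q\le2\big(L^2+\frac{\kappa-1}3\big)\rho$. Integrating gives $2L^3\le3L^2+\kappa-1$, which is
$$(L-1)^2(2L+1)\le\kappa.$$
Thus $2(L-1)^3\le\kappa$, that is, $2L\le(4\kappa)^{1/3}+2$. □

## Proof of Theorem 11

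Write $C=C_A$. The following lemma transfers bounds from least squares to $A$.

**Lemma 14.**

1. *There is $\eta>0$ with the following property. If $\operatorname{osc}(\boldsymbol\theta-\boldsymbol\theta^*)\le\Delta+\eta$ and $\mathbf P$ is $(\Delta+\eta)$-close, then $\max c^A_{ij}/\min c^A_{ij}\le C$.*
2. *Let $K\ge1$, and suppose $\operatorname{osc}(\mathrm{LS}(\mathbf w,\mathbf Z))\le K\|\mathbf Z\|$ for all $\mathbf Z$ and all $\mathbf w$ with $\mu\le\mathbf w\le C\mu$. If $\mathbf P$ is $\epsilon$-close and $K\epsilon<\Delta$, then $\theta^A_b(\mu,\mathbf P)>\theta^A_a(\mu,\mathbf P)$.*

*Proof.* Part 1 is trivial for LS. Otherwise, since $\Delta\le B$, Lemma 3 applies with $\beta=2B+\eta$. The claim follows for small $\eta$ from the strict inequality $e^{2B}\cosh^2B<e^{4B}$.

For Part 2, let $\boldsymbol\theta^t$ be the scores of $A$ when $\mathbf Z$ is replaced by $t\mathbf Z$, for $t\in[0,1]$. The function $o(t)=\operatorname{osc}(\boldsymbol\theta^t-\boldsymbol\theta^*)$ is continuous, and $o(0)=0$. Whenever $o(t)\le\Delta$, Part 1 and Lemma 3 give $\boldsymbol\theta^t-\boldsymbol\theta^*=\mathrm{LS}(\mathbf w,t\mathbf Z)$ for some $\mu\le\mathbf w\le C\mu$, and so $o(t)\le K\epsilon<\Delta$. Thus $o$ never reaches $\Delta$. In particular $o(1)<\Delta$, which gives the claim. □

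*Proof of Theorem 11.* The upper bound is Part 2 of the lemma with $K=\Lambda_n(C\kappa)$. Here $K\ge1$, as is seen by taking $Z_{ij}=v_j-v_i$ for a nonconstant $0/1$ vector $\mathbf v$.

For the lower bound, let $K=\Lambda_n(\kappa/C)$, and take any $\epsilon$ with $\Delta<K\epsilon\le\Delta+\eta$. Relabel and scale an extremal instance to obtain $1\le w_{ij}\le\kappa/C$ and $\|\mathbf Z\|\le\epsilon$ such that $\mathbf v=\mathrm{LS}(\mathbf w,\mathbf Z)$ satisfies $v_a-v_b=\operatorname{osc}(\mathbf v)=K\epsilon$. Let $\boldsymbol\theta=\boldsymbol\theta^*+\mathbf v$, so that $\theta_a>\theta_b$. Set $\mu_{ij}\propto w_{ij}/c^A_{ij}$. Then $\boldsymbol\theta=\boldsymbol\theta^A(\mu,\mathbf P)$ by Lemma 3, and $\mu\in\mathcal M_\kappa$ by Part 1 of the lemma. Hence $\epsilon^*\le\Delta/K$. □

## Proof of Corollary 12

In both parts $\epsilon<r$, so $\succ$ is the order of $\boldsymbol\theta^*$. Part 1 follows by applying Theorem 11 to every pair. The failure in Part 2 follows by applying the construction in its proof to a pair with gap $r$.

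If $\epsilon<r/2$, every path from $i$ to $j\succ i$ with at most two edges has positive sum. So LN holds by the proof of Proposition 7. Fraction-based LS has the same limit as LS under uniform $\mu$. It therefore succeeds by Part 1, since $\Lambda_n(1)\le\Lambda(1)=2$. □

## Proof of Theorem 13

Write $C=C_A$.

**Upper bound.** Let $\mu\in\mathcal N_\zeta$, $\mu\le\mathbf w\le C\mu$, $\|\mathbf Z\|\le1$ and $\mathbf v=\mathrm{LS}(\mathbf w,\mathbf Z)$. Shift $\mathbf v$ so that $0$ is a median. By symmetry and Lemma 14, it suffices to prove $\max_iv_i\le4C(1+M)$.

Summing Eq. (1) over the items above any threshold $t$ gives
$$\sum_{v_i\le t<v_j}w_{ij}(v_j-v_i-1)\le0.\tag{9}$$
In particular, consecutive sorted values of $\mathbf v$ differ by at most $1$. Let $T$ be the integer with $T<\max_iv_i\le T+1$, and let $n_t=|\{j:v_j>t\}|$. Then $n_t\ge T-t+1$ for integers $1\le t\le T$.

Fix such a $t$. The terms of (9) with $v_i\le0$ total at least $\mu_0\frac n2n_t(t-1)$. A negative term requires $t-1<v_i\le t<v_j$, and is at least $-C\mu_{ij}$. There are at most $\frac n2n_t$ pairs of this form. Let $\zeta_t$ be the sum of $\mu_{ij}-\mu_0$ over them. These sets of pairs are disjoint for distinct $t$, so $\sum_t\zeta_t\le\zeta$. Now (9) yields
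$$\frac{n\mu_0}2\,n_t\,(t-1-C)\le C\zeta_t.$$
Let $k=\lceil C\rceil$. If $T>k+1$, summing over $k+1\le t\le T$ gives
$$\frac{(T-k-1)^3}6\le\sum_{t=k+1}^T(T-t+1)(t-1-k)\le2CM^3.$$
In either case, $\max_iv_i\le T+1\le C+3+(12C)^{1/3}M\le4C(1+M)$.

**Lower bound.** Take any $\epsilon$ with $\Delta<\epsilon H/2\le\Delta+\eta$. Put one item on each of the levels $1,\dots,H$, with $a$ on level $H$. Put the remaining $n-H\ge2$ items, including $b$, on level $0$. Write $h_i$ for the level of $i$, and set
$$\theta_i=\theta_i^*+\frac{\epsilon h_i}2,\qquad Z_{ij}=\epsilon\,(h_j-h_i)\,\mathbf 1(|h_j-h_i|=1).$$
Then $\theta_a>\theta_b$. Since $H\ge2$, Lemma 14 lets us rescale the factors $c^A_{ij}$ to lie in $[1,C]$.

For $d=h_j-h_i\ge0$, the residual $R_{ij}$ is $0$ if $d=0$, $\epsilon/2$ if $d=1$, and $-d\epsilon/2$ if $d\ge2$. Call pairs with $d=1$ *short*, and give all other pairs weight $1$. Choose the weights of the short pairs as follows.

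- Each item on level $0$ belongs to exactly one short pair. Choose its weight so that the equation of Lemma 3 holds at that item.
- For $2\le k\le H$, exactly one short pair crosses the cut between levels below $k$ and levels at least $k$. Choose its weight so that the terms $w_{ij}c^A_{ij}R_{ij}$ across this cut sum to zero.

Each positive level contains one item, so subtracting consecutive cut equations shows that the equation of Lemma 3 holds at every item.

Each chosen weight balances a sum that includes a pair with $d=H$, so it is at least $H/C\ge1$. Each of the $H$ cuts between consecutive levels contains at most $nH$ pairs, each with $d\le H$. Hence the chosen weights total at most $CnH^3\le\zeta/\mu_0$.

It follows that $\mu_0\mathbf w$ is at least $\mu_0$ on every pair and has total mass at most $1$. Add the missing mass to a pair within level $0$, whose residual is zero. This gives $\mu\in\mathcal N_\zeta$ with $\boldsymbol\theta^A(\mu,\mathbf P)=\boldsymbol\theta$. Therefore $\epsilon^*\le2\Delta/H$. □
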